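# The Optimal Convergence Rate of Message Passing for MRF Energy Minimization on Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication is needed to solve the LP relaxation of MAP inference on a grid. If the nodes of an $n\times n$ grid exchange $t$ bits per node, the best achievable worst-case error per node is $t^{-2}$, up to logarithmic factors, until $t$ reaches about $n$. The lower bound holds for every deterministic algorithm, whatever its decomposition, schedule, message format or local computation. It needs only 16 states and applies to the primal and the dual bound separately. The rate is attained by the first-order primal-dual algorithm of Chambolle and Pock on a decomposition into square blocks. Synchronous local iterations cannot beat $1/t$. Thus decomposition into large subgraphs can speed up the propagation of information quadratically, and no deterministic scheme gains more.

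**Keywords:** graphical model, MAP inference, LP relaxation, dual decomposition, communication complexity.

## 1 Introduction

### 1.1 Overview

Let $\mathcal G=(\mathcal V,\mathcal E)$ be the $n\times n$ grid, with $K$ states per node and energy

$$E(x)=\sum_{v\in\mathcal V}\theta_v(x_v)+\sum_{uv\in\mathcal E}\theta_{uv}(x_u,x_v).\tag{1}$$

All potentials take values in $[0,1]$. Most solvers for the linear programming (LP) relaxation of (1) keep the potentials where they are and pass messages along the edges. We ask how fast any solver of this kind can converge.

### 1.2 Related Work and Motivation

Schmidt, Savchynskyy, Kappes and Schnörr [1] applied the first-order primal-dual (FPD) algorithm [2] to the local polytope relaxation [3]. They compared it with three methods based on rows and columns: TRW-S [4], subgradient ascent [5] and Nesterov's scheme [6]. FPD deteriorated quickly on larger grids. They suggested that large subgraphs carry information across the graph faster, and proposed to combine efficient optimization with decomposition. The same explanation is given in [7]. This leaves open how much decomposition can gain, and whether the dependence on the grid size can be avoided. The guarantees for accelerated methods such as [2, 6, 8] are of order $1/t$; see [9] for accelerated block-coordinate methods.

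Known lower bounds do not answer these questions. Průša and Werner [10] encode arbitrary LPs in the local polytope, which concerns exact solution. The bounds in [11, 12] restrict the operations that an algorithm may perform. Locality bounds [13] do not apply to sweeps, since one sweep crosses the whole grid. The MAP lower bound of [14] rests on a memory bottleneck at a hub node.

Unrestricted protocols were studied by Tsitsiklis and Luo [15] and later in [16]. At polynomial accuracy their lower bounds are nearly linear in the number of shared variables, so they yield only logarithmically many bits per edge. The quadratic bounds in [17, 18] concern exact solutions or relative error. To our knowledge, no lower bound growing polynomially in the inverse accuracy was known for unrestricted message passing on this relaxation.

### 1.3 Contribution

We obtain three results:

- Every deterministic message passing algorithm that sends $t$ bits per node has worst-case error $\Omega(t^{-2}\log^{-15}t)$ per node on large grids, both in the primal and in the dual.
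- FPD on a block decomposition matches this rate up to logarithmic factors, with feasible primal and dual outputs.
- Consequently, accuracy $\epsilon$ per node costs $\min\{n,\epsilon^{-1/2}\}$ bits per node, up to logarithmic factors, for every fixed $K\ge16$.

## 2 Methods

### 2.1 Primal and Dual Bounds

We use the feasible estimates of [1, Sect. 2.3]. Any distributions $\mu_v$ on the states of the nodes give the primal bound

$$P(\mu)=\sum_v\langle\theta_v,\mu_v\rangle+\sum_{uv}\min\{\langle\theta_{uv},\mu_{uv}\rangle:\ \mu_{uv}\ge0\text{ has marginals }\mu_u,\mu_v\}.\tag{2}$$

Any vectors $\nu_{vb}\in\mathbb R^K$, for $v\in b\in\mathcal E$, give the dual bound

$$D(\nu)=\sum_v\min_{x_v}\Big(\theta_v(x_v)-\sum_{b\ni v}\nu_{vb}(x_v)\Big)+\sum_{b=uv}\min_{x_u,x_v}\big(\theta_b(x_u,x_v)+\nu_{ub}(x_u)+\nu_{vb}(x_v)\big).\tag{3}$$

The value of the relaxation is $E^*=\min P=\max D$. Norms without a subscript are Euclidean, and logarithms are binary.

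### 2.2 Message Passing Algorithms

For given $n$ and $K$, a *message passing algorithm* assigns a deterministic program to each node. A node knows its position, its unary potential and the potentials of its incident edges. When it starts, and whenever it receives a bit, it may send bits to its neighbors. Bits on an edge arrive in order, after arbitrary delays. When all nodes have started and no bit is in transit, each node $v$ outputs $\mu_v$ and the vectors $\nu_{vb}$.

Local time and memory are unlimited, and the choice of recipients may depend on the data. The *traffic* of the algorithm is the worst-case total number of bits divided by $n^2$.

### 2.3 FPD on a Block Decomposition

Cut the grid into blocks of side at most $r$. Give each cut edge $uv$, with $u$ its left or upper endpoint, to the block of $u$. Replace its endpoint $v$ by a new copy $v'$ with zero unary potential.

Let $z$ collect the marginals of the copies and of their originals. Let $\Phi(z)$ be the least primal bound of the split model with these marginals, and put $(Lz)_{uv}=\mu_{v'}-\mu_v$. The function $\Phi$ is convex and is a sum over blocks. FPD for the Lagrangian $\mathcal L(z,\lambda)=\Phi(z)+\langle\lambda,Lz\rangle$ reads

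$$\begin{aligned}z^{k+1}&=\arg\min_z\ \Phi(z)+\langle\lambda^k,Lz\rangle+\|z-z^k\|^2,\\ \lambda^{k+1}&=\Pi_{[-1,1]}\big(\lambda^k+\tfrac12L(2z^{k+1}-z^k)\big),\end{aligned}\tag{4}$$

where $\Pi_{[-1,1]}$ clips each coordinate.

Simply dropping the cut edges, as in [19], requires $r\approx1/\epsilon$. With (4), collecting the data of each block costs traffic about $r$, and about $1/(\epsilon r)$ cheap iterations follow. Balancing these costs gives the upper bound.

**Theorem 1** *For all $n$, $K\ge2$ and $\epsilon\in(0,1/2]$ there is a message passing algorithm with traffic*

$$O\big(K^2\min\{n,\epsilon^{-1/2}\}\log(K/\epsilon)\big)$$

*whose output always satisfies $P(\mu)-D(\nu)\le\epsilon n^2$.*

All proofs are collected in the appendix.

### 2.4 A Matching Lower Bound

**Theorem 2** *There are constants $c,t_0>0$ with the following property. Let $K\ge16$, $t\ge t_0$ and $n\ge t\log^7t$. Every message passing algorithm with traffic at most $t$ has a run with*

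$$P(\mu)-E^*\ge\frac{c\,n^2}{t^2\log^{15}t},$$

*and a run in which $E^*-D(\nu)$ is at least as large as the same right-hand side.*

To reach the exponent 2, a piece of the grid of area about $d^2$ must force about $d^2$ bits across a cut of length about $d$, at an additive error near 1. We use two orthogonal matrices $A,B\in O(d)$, stored in different regions and coupled in a loop.

For $A\in O(d)$ and $\xi\in\mathbb R^d$, let $\|\xi\|_A$ be the largest absolute value of the partial sums

$$\sum_{j\in I}A_{ij}\xi_j\quad\text{and}\quad\sum_{i\in I}A_{ij}(A\xi)_i,$$

over all $i$, $j$ and all intervals $I\subseteq\{1,\dots,d\}$. Then $\|\xi\|_\infty\le\|\xi\|_A\le\|\xi\|$. Define

$$\rho_A(x,y)=\max\{\langle\xi,x\rangle-\langle A\xi,y\rangle:\|\xi\|_A\le1\}\ \ge\ \|Ax-y\|,$$

$$R_{A,B}(x,y,y',x')=\rho_A(x,y)+\rho_B(y',x')+\|y-y'\|_1+\sum_{j\ge2}|x_j-x'_j|.\tag{5}$$

Thus $R_{A,B}$ is a residual for the loop $x\mapsto Ax\mapsto BAx$, closed in all coordinates but the first.

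Consider the following game. A position consists of Borel sets $S_A,S_B\subseteq O(d)$, each carrying a probability measure. Initially both are $O(d)$ with Haar measure. In each round an opponent passes to Borel subsets whose probabilities have product at least $2^{-\tau d}$. We respond by choosing nonempty Borel subsets of these, with new probability measures.

**Proposition 1** *There is a constant $\tau>0$ with the following property. For every sufficiently large power of two $d$ there is a power of two $\kappa=\Theta(\log^{-3/2}d)$ and a strategy such that, after each of the first $N=\lfloor\tau d/25\rfloor$ rounds,*

$$\forall\,x,y,y',x'\in\mathbb R^d\quad\exists\,A\in S_A,\ B\in S_B:\quad R_{A,B}(x,y,y',x')\ge2\kappa|x_1|.\tag{6}$$

The strategy adapts density restoration from lifting theorems [20, 21] and freezes large linear forms as in [22]. Its main step keeps a witness for (6) bounded over $\Omega(d)$ rounds.

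We next express the loop by terms that fit on a grid. For a real $d\times d$ matrix $M$ define the *crossbars*

$$f_M(x,y)=\min\ \sum_{i,j}|X_{ij}-X_{i-1,j}|+\sum_{i,j}|Y_{ij}-Y_{i,j-1}-M_{ij}X_{ij}|+\sum_i|y_i-Y_{id}|,$$

$$\tilde f_M(\tilde x,\tilde y)=\min\ \sum_{i,j}|\tilde X_{ij}-\tilde X_{i+1,j}-M_{ij}\tilde Y_{ij}|+\sum_{i,j}|\tilde Y_{ij}-\tilde Y_{i,j+1}|+\sum_j|\tilde x_j-\tilde X_{1j}|.$$

The minima are over $X,Y,\tilde X,\tilde Y\in[-1,1]^{d\times d}$, with the conventions $X_{0j}=x_j$, $Y_{i0}=0$, $\tilde X_{d+1,j}=0$ and $\tilde Y_{i,d+1}=\tilde y_i$. We call the expressions inside absolute values *residuals*.

Write $x[s]$ for $x$ with its first coordinate replaced by $s$. The hard objective is

$$\begin{aligned}F={}&f_A(x,y)+f_B(y,x[s])+|x_1-\kappa|\\&+\tilde f_A(\tilde x,\tilde y)+\tilde f_B(\tilde y,\tilde x[\tilde s])+|\tilde s|-\kappa\tilde x_1.\end{aligned}\tag{7}$$

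Its $4d+2$ scalar arguments, the *terminals*, range over $[-1,1]$.

**Proposition 2** *(a) For arbitrary real matrices $A,B$ we have $\min F=0$.*

*(b) Let $A\in O(d)$. If $\|\xi\|_A\le1$, then $f_A(\xi,A\xi)=\tilde f_A(\xi,A\xi)=0$. Moreover $f_A\ge\rho_A$ and $\tilde f_A\ge\rho_A$.*

Theorem 2 follows by tiling the grid with MRFs that realize (7) and playing the game in every tile.

## 3 Consequences

**Covered algorithms.** With $\ell$-bit numbers, one iteration of FPD, TRW-S, subgradient ascent or Nesterov's scheme has traffic $O(K\ell)$. This includes global scalars such as step sizes, which can be summed and broadcast along a spanning tree. After $k$ iterations on a large grid, Theorem 2 leaves a worst-case error of order $(k\ell)^{-2}$ per node, up to logarithms. No choice of trees, smoothing, momentum or restarts avoids this.

**Dependence on the grid size.** Put $\sigma=\min\{n,\epsilon^{-1/2}\}$ and fix $K\ge16$. For large $\sigma$, Theorem 2 with $t=\sigma/\log^8\sigma$ gives an error per node above $\sigma^{-2}\ge\epsilon$. Hence the least traffic that guarantees accuracy $\epsilon n^2$ lies between

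$$\sigma/\log^8\sigma\qquad\text{and}\qquad O(\sigma\log(1/\epsilon)).$$

This holds for the primal bound, the dual bound and the gap. In the worst case the cost per node grows nearly linearly with the side length, until the side length reaches $\epsilon^{-1/2}$.

**The gain from decomposition.** A standard locality argument limits $k$ synchronous exchanges between neighbors to accuracy $\Omega(1/k)$ per node when $n\ge2k+3$. Cut the rows into aligned paths of $2k+3$ binary nodes with unit Potts edges. Penalize the same state by 1 at both ends of each path, so that $E^*=0$. The middle node cannot see which state is penalized, and for one of the two choices its path costs at least 1. The best possible worst-case gain over such iterations is therefore quadratic, up to logarithms.

**Limitations.** The lower bound concerns deterministic algorithms and worst-case potentials. Theorem 1 bounds communication averaged over the grid. Its algorithm loads some edges more than others and solves quadratic programs on the blocks, so it makes no claim about running time.

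## 4 Conclusion

The optimal rate of deterministic message passing for the LP relaxation on grids is $t^{-2}$, up to logarithmic factors. Large subgraphs do propagate information faster, as suggested in [1], and the combination of FPD with decomposition achieves the whole possible gain. Three questions are left open here: randomized algorithms, fewer than 16 states, and whether $t^{-2}$ is attainable with equal load on all edges.

## 5 Appendix

### Proof of Theorem 1

Take $r=\min\{n,\lceil\epsilon^{-1/2}\rceil\}$. There are $N_c\le2n^2/r$ cut edges. Round every transmitted number to precision $\delta$, a small constant multiple of $\epsilon/K$. One node in each block, its leader, collects the potentials of the block. If there is only one block, the leader solves the LP and no iterations are needed.

Otherwise the leaders run (4), exchanging rounded boundary values. We follow the analysis of [23]. Each node has at most two copies, so $\|L\|^2\le3$, and

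$$Q=\begin{pmatrix}2I&-L^\top\\-L&2I\end{pmatrix}\quad\text{satisfies}\quad0\preceq Q\preceq4I.$$

Write $\omega=(z,\lambda)$. Adding the optimality conditions of the two updates gives, for every feasible $\omega$,

$$\begin{aligned}\mathcal L(z^{k+1},\lambda)-\mathcal L(z,\lambda^{k+1})&\le\langle\omega^{k+1}-\omega^k,Q(\omega-\omega^{k+1})\rangle+O(\delta KN_c)\\&\le\tfrac12\|\omega-\omega^k\|_Q^2-\tfrac12\|\omega-\omega^{k+1}\|_Q^2+O(\delta KN_c).\end{aligned}$$

The last term accounts for rounding, since there are $O(KN_c)$ coordinates, all bounded by 1. Summing over $T$ iterations, the averages $\bar z,\bar\lambda$ satisfy

$$\Phi(\bar z)+\|L\bar z\|_1-\min_z\mathcal L(z,\bar\lambda)=O(KN_c/T+\delta KN_c).\tag{8}$$

This remains true after rounding $\bar\lambda$.

Let $\mu$ attain $\Phi(\bar z)$. Changing one marginal by $\Delta$ changes a transport term in (2) by at most $\|\Delta\|_1$. Hence $P(\mu)\le\Phi(\bar z)+\|L\bar z\|_1$.

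For the dual, each leader solves (3) for its block, with $\bar\lambda_{uv}$ added to the unary potential of $v'$ and subtracted from that of $v$. The solution can be taken in $[0,1]$. Indeed, shifting each $\nu_{vb}$ to have minimum 0 preserves (3). Truncating it at 1 then leaves the edge term unchanged and does not decrease the node term.

For each cut edge $b=uv$ put $\nu_{vb}=\bar\lambda_{uv}$. Its term in (3) is at least the sum of the block's terms for $b$ and $v'$. Therefore $D(\nu)\ge\min_z\mathcal L(z,\bar\lambda)$.

The leaders send out rounded outputs, keeping the marginals in the simplex. Rounding the potentials and outputs costs $O(\delta Kn^2)$. By (8), some $T=O(K/(\epsilon r))=O(Kr)$ gives a gap of at most $\epsilon n^2$.

Collection and distribution move $O(K^2n^2)$ numbers over distance $O(r)$. Each iteration moves $O(KN_c)$ numbers over distance $O(r)$. Each number has $O(\log(K/\epsilon))$ bits, which gives the stated traffic. ∎

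### Proof of Proposition 1

Let $\Lambda=10^{12}$. We choose $\eta>0$ small in terms of $\Lambda$, then $\tau$ small in terms of $\eta$, and then $d$ large.

**Spherical estimates.** Write $\mathbb S(E)$ for the unit sphere of a subspace $E$, with the uniform measure. Lévy's inequality [24] states that a 1-Lipschitz function on $\mathbb S(E)$ deviates from its median by more than $a$ with probability at most $2e^{-c'a^2\dim E}$, where $c'>0$ is absolute. Suppose $E^\perp\subseteq W$ and $\dim W\le\tau d$. Then:

- **(S1)** The points of $\mathbb S(E)$ within distance $1/4$ of $W$ have measure at most $e^{-c_0d}$, where $c_0>0$ is absolute.
- **(S2)** If $Z\subseteq\mathbb S(E)$ has measure at least $e^{-6\tau d}$, then at least $3/4$ of $\mathbb S(W^\perp)$ lies within distance $\eta$ of $Z$.

For (S1), apply Lévy's inequality to the distance from $W$, whose mean square is at least $1-\tau$. For (S2), apply it to the distance from $Z$: a random point of $\mathbb S(E)$ is within $\eta/2$ of $Z$ with probability at least $0.9$. By Markov's inequality, with probability at least $0.9$ it is also within $\eta/2$ of its normalized projection to $W^\perp$. That projection is uniform.

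**Densities.** For a linear isometry $\alpha:U\to V$ between subspaces, let $O_\alpha$ be the set of its extensions in $O(d)$, with the invariant probability measure. The *density* $\delta(\alpha,S)$ is the measure of $S\cap O_\alpha$.

For a unit vector $v\perp U$, the density is the average, over $z\in\mathbb S(V^\perp)$, of the densities of the extensions of $\alpha$ by $v\mapsto z$. The same holds for a fixed $v\perp V$ and the extensions $z\mapsto v$. Call $(\alpha,S)$ *spread* if, for every $j$, no extension by $j$ dimensions multiplies the density by more than $e^{j\tau d}$.

We maintain isometries $\alpha:U_A\to V_A$ and $\beta:U_B\to V_B$. The sets $S_A,S_B$ are always intersected with $O_\alpha,O_\beta$. They have positive densities and carry the conditional invariant measures.

**The witness.** We also maintain $\xi,\zeta\in\mathbb R^d$ with $\xi_1=1$ and

$$\langle\xi,v\rangle=\langle\zeta,\alpha v\rangle\quad(v\in U_A),\qquad\langle\zeta,v\rangle=\langle\xi-e_1,\beta v\rangle\quad(v\in U_B).\tag{9}$$

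Using orthogonal projections, define

$$q_A=\Pi_{U_A^\perp}\xi,\quad p_A=\Pi_{V_A^\perp}\zeta,\quad q_B=\Pi_{U_B^\perp}\zeta,\quad p_B=\Pi_{V_B^\perp}(\xi-e_1).$$

The *leak* is $\ell=\|(q_A,p_A,q_B,p_B)\|$. By (9), $\|\xi\|^2-\|q_A\|^2=\|\zeta\|^2-\|p_A\|^2$, and similarly for $B$. Adding the two identities gives

$$\|q_A\|^2+\|q_B\|^2-\|p_A\|^2-\|p_B\|^2=\|\xi\|^2-\|\xi-e_1\|^2=1.\tag{10}$$

A *probe* of $A$ is a sum $\sum_{j\in I}A_{ij}\xi_j$ or $\sum_{i\in I}A_{ij}\zeta_i$ with $I$ a dyadic interval. Probes of $B$ are defined with $(\zeta,\xi-e_1)$ in place of $(\xi,\zeta)$. Each matrix has at most $4d^2$ probes, and each probe has a coefficient vector of norm at most 1. Some probes will be *frozen*. Their coefficient vectors will be the same for all matrices in the current set.

Let $W$ be the span of $e_1,\xi,\zeta,U_A,V_A,U_B,V_B$ and the coefficient vectors of the frozen probes. Adding vectors from $W^\perp$ to $\xi$ or $\zeta$ preserves (9), the coordinate $\xi_1$ and all frozen probes. We verify below that $\dim W\le\tau d$ throughout.

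The invariant between rounds is that both pairs are spread and $\ell\le\Lambda$. It holds initially with trivial $\alpha,\beta$ and $(\xi,\zeta)=(e_1,0)$. After the opponent's move we first reduce the leak and then restore spreadness.

**Reducing the leak.** We extend each isometry twice, each time keeping at least half of the density. Spreadness at the start of the round gives the following bound until the restoration of the set in question begins:

$$\text{an extension by one dimension multiplies the current density by at most }e^{3\tau d}\,2^{\tau d+2}\le e^{5\tau d}.\tag{11}$$

For a given $v$, call $z$ *good* if the extension $v\mapsto z$ (or $z\mapsto v$) keeps half of the density. By averaging and (11), the good vectors have measure at least $\frac12e^{-5\tau d}$, so (S2) applies. Recompute $W$ before each of the following steps.

1. Write $p_A=\|p_A\|v$ with a unit vector $v\perp V_A$. Extend $\alpha$ by $z\mapsto v$, where $z$ is good and within $\eta$ of some $u\in\mathbb S(W^\perp)$. Since $\langle u,z\rangle\ge1/2$, adding $hu$ to $\xi$ for some $|h|\le4\ell$ establishes the new equation $\langle\xi,z\rangle=\|p_A\|$ of (9). Now $p_A=0$ and $\ell\le7\Lambda$.

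2. Write $q_B=\|q_B\|v$ with a unit vector $v\perp U_B$. Extend $\beta$ by $v\mapsto z$ and adjust $\xi$ in the same way. Now $p_A=q_B=0$ and $\ell\le49\Lambda$.

3. Write $q_A=av$ and $p_B=bv'$ with unit vectors $v\perp U_A$, $v'\perp V_B$ and $a,b\ge0$. By (10), $0\le a-b\le1$. Put $\varphi=\Lambda^{-1/2}$. For a random orthonormal pair $u,u'\in W^\perp$, both vectors $u_\pm=u\cos\varphi\pm u'\sin\varphi$ are uniform. By (S2), we can therefore fix the pair and extend $\alpha$ by $v\mapsto z_+$ and $\beta$ by $z_-\mapsto v'$, where $z_\pm$ are good and within $\eta$ of $u_\pm$. Add to $\zeta$ the vector $g\in\operatorname{span}(u,u')$ with $\langle g,z_+\rangle=a$ and $\langle g,z_-\rangle=b$.

Before the last addition, $p_A=q_B=0$ implies $\zeta\perp z_\pm$. So the addition establishes (9). Afterwards $q_A=p_B=0$, while $p_A$ and $q_B$ are the components of $g$ orthogonal to $z_+$ and $z_-$ respectively. If $z_\pm=u_\pm$, then

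$$g=\frac{a+b}{2\cos\varphi}\,u+\frac{a-b}{2\sin\varphi}\,u',$$

and these components have norm at most $49\Lambda\tan\varphi+\frac12\cot\varphi\le100\sqrt\Lambda$. The matrix of this $2\times2$ system is invertible and depends only on $\Lambda$. For small $\eta$ the actual system is therefore solvable, with $\|g\|\le100\Lambda$ and

$$\ell\le150\sqrt\Lambda.\tag{12}$$

**Restoring spreadness.** We perform steps (a)–(e) for $A$, and then for $B$. During one such pass, $W$ denotes the subspace at its beginning.

(a) Delete every $A\in S_A$ for which some unit vector $v\perp U_A$ has both $v$ and $Av$ within $1/20$ of $W$. To bound the loss, take a $1/10$-net of $\mathbb S(W\cap U_A^\perp)$ with at most $21^{\tau d}$ points. Such a $v$ is within $1/5$ of a net point $v_0$, so $Av_0$ is within $1/4$ of $W$. By (11) and (S1), the deleted fraction is at most $21^{\tau d}e^{5\tau d-c_0d}\le1/2$.

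(b) In one round the pair $(\xi,\zeta)$ travels a total distance of at most $\Gamma=300\Lambda$, counting steps 1–3 and (e). Put $H=2\Gamma\sqrt{1+\log d}$. Classify the matrices in $S_A$ by their set of unfrozen probes with absolute value above $H$. Since $(1+1/(8d^2))^{4d^2}<2$, some such set, of size $h$, has probability at least $\frac12(8d^2)^{-h}$. Keep only its class and freeze these $h$ probes.

(c) For each newly frozen probe, extend $\alpha$ by at most one dimension so that it determines the relevant row or column of $A$. By averaging, this can be done without lowering the density.

(d) Choose an extension by the largest possible number $j\ge0$ of dimensions that multiplies the density by at least $e^{j\tau d}$. By maximality, the resulting pair is spread.

(e) Let $U'$ be the orthogonal complement of the old domain in the new one. The new $\alpha$ extends to a matrix that survived (a). Hence

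$$\|(\Pi_{W^\perp}v,\,-\Pi_{W^\perp}\alpha v)\|\ge\|v\|/20\qquad(v\in U').$$

The defect in (9) is the functional $v\mapsto\langle q_A,v\rangle-\langle p_A,\alpha v\rangle$ on $U'$, with the old $q_A,p_A$. Its norm is at most $2\ell$. It can therefore be cancelled by adding to $(\xi,\zeta)$ an element of $W^\perp\times W^\perp$ of norm at most $40\ell$. The leak grows by a factor of at most 60.

After both passes, (12) gives $\ell\le60^2\cdot150\sqrt\Lambda\le\Lambda$. The invariant holds again.

**Counting dimensions.** Every increment is orthogonal to the current pair $(\xi,\zeta)$. During the first $N$ rounds we thus have $\|\xi\|^2+\|\zeta\|^2\le1+N\Gamma^2$.

On each dyadic level, orthogonality of $A$ shows that the squares of its probes sum to $\|\xi\|^2+\|\zeta\|^2$. The sum for $B$ is no larger. A frozen probe changes only during the round in which it is frozen, so its absolute value stays above $H-\Gamma\ge H/2$. The number of frozen probes is therefore at most

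$$\frac{2(1+\log d)(1+N\Gamma^2)}{(H/2)^2}\le4N.$$

Let $J$ be the total number of dimensions added in steps (d). The product of the two densities starts at 1 and never exceeds 1. Hence

$$e^{J\tau d}\le2^{N(\tau d+8)}(8d^2)^{4N},$$

which gives $J\le N$ for large $d$. Thus $\dim U_A+\dim U_B\le4N+4N+N$, and $\dim W\le3+18N+4N\le\tau d$. These estimates hold at every intermediate step, so by induction all uses of (S1) and (S2) were valid.

**Deriving (6).** At the end of a round, every unfrozen probe has absolute value at most $H+\Gamma$. Consequently every frozen probe has absolute value at most $H+2\Gamma$. Each interval is a union of at most $2\log d$ dyadic intervals. For $A\in S_A$, the vector $A\xi-\zeta=Aq_A-p_A$ lies in $V_A^\perp$ and has norm at most $2\Lambda$. It follows that $\|\xi\|_A=O(\log^{3/2}d)$. Likewise $\|\zeta\|_B=O(\log^{3/2}d)$ for $B\in S_B$.

Let $r_A=\sup_{A\in S_A}\rho_A(x,y)$, and put $x^\perp=\Pi_{U_A^\perp}x$ and $y^\perp=\Pi_{V_A^\perp}y$. Then $\|Ax^\perp-y^\perp\|\le r_A$ for all $A\in S_A$. If $\|x^\perp\|>4r_A$, every $A\in S_A$ maps $x^\perp/\|x^\perp\|$ to within $1/4$ of $V_A+\mathbb Ry$. By spreadness and (S1), this event has probability at most $e^{\tau d-c_0d}<1$, a contradiction.

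Thus $\|y^\perp\|\le5r_A$, and for any $A\in S_A$,

$$|\langle\xi,x\rangle-\langle\zeta,y\rangle|\le\|\xi\|_A\,r_A+|\langle A\xi-\zeta,y^\perp\rangle|=O(\log^{3/2}d)\,r_A.$$

The same argument bounds $|\langle\zeta,y'\rangle-\langle\xi-e_1,x'\rangle|$ in terms of $\sup_{B\in S_B}\rho_B(y',x')$. Finally,

$$x_1=\big(\langle\xi,x\rangle-\langle\zeta,y\rangle\big)+\langle\zeta,y-y'\rangle+\big(\langle\zeta,y'\rangle-\langle\xi-e_1,x'\rangle\big)+\langle\xi-e_1,x'-x\rangle.$$

The entries of $\xi$ and $\zeta$ are $O(\log^{3/2}d)$, and the first entry of $\xi-e_1$ is zero. So $|x_1|\le O(\log^{3/2}d)\sup_{S_A\times S_B}R_{A,B}$, which gives (6) for a suitable $\kappa$. ∎

### Proof of Proposition 2

Let $\operatorname{res}$ and $\widetilde{\operatorname{res}}$ be the residual vectors of $f_M$ and $\tilde f_M$, in the displayed order. Summation by parts gives

$$\langle(\tilde X,\tilde Y,\tilde y),\operatorname{res}\rangle=\langle(X,Y,x),\widetilde{\operatorname{res}}\rangle+\langle\tilde y,y\rangle-\langle\tilde x,x\rangle.\tag{13}$$

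(a) Write every absolute value in the first line of (7) as a maximum over a multiplier in $[-1,1]$. Name the multipliers $(\tilde X^A,\tilde Y^A,\tilde y)$ for $f_A$, $(\tilde X^B,\tilde Y^B,\tilde x[\tilde s])$ for $f_B$, and $\tilde x_1$ for the last term. By (13), the Lagrangian equals

$$\langle(X^A,Y^A,x),\widetilde{\operatorname{res}}_A\rangle+\langle(X^B,Y^B,y),\widetilde{\operatorname{res}}_B\rangle+s\tilde s-\kappa\tilde x_1.$$

Its minimum over the variables without tildes is

$$-\|\widetilde{\operatorname{res}}_A\|_1-\|\widetilde{\operatorname{res}}_B\|_1-|\tilde s|-\kappa\tilde x_1.$$

Apply the minimax theorem and change the signs of all multipliers. This shows that the minima of the two lines of (7) are negatives of each other.

(b) In $f_A(\xi,A\xi)$ take $X_{ij}=\xi_j$ and $Y_{ij}=\sum_{k\le j}A_{ik}\xi_k$. In $\tilde f_A(\xi,A\xi)$ take $\tilde Y_{ij}=(A\xi)_i$ and $\tilde X_{ij}=\sum_{k\ge i}A_{kj}(A\xi)_k$. All entries lie in $[-1,1]$ and all residuals vanish. Inserting either assignment into (13) gives the lower bound $\rho_A$ for the other crossbar. ∎

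### Proof of Theorem 2

It suffices to treat $K=16$. Extra states can duplicate existing ones; merging them in $\mu$ and discarding them in $\nu$ worsens neither bound. Let $d$ be the least power of two with $d\ge t\log^5t$.

**Step 1: Realizing (7).** As in normal graphs [25], the state of a node consists of four spins in $\{\pm1\}$, one facing each neighbor. Some edges are *wires*: their potential is 1 if the facing spins differ and 0 otherwise. The transport term of a wire in (2) is half the absolute difference of the two mean spins. Unused edges and nodes have zero potentials.

A *gate* is a node whose potential is 1 on states that violate a given relation and 0 otherwise. We use five relations:

- copy: all four spins are equal;
- crossing: opposite spins are equal;
- negation: $\sigma_1=-\sigma_2$;
- constant: $\sigma_1=1$;
- exchange: $\sigma_1+\sigma_2=\sigma_3+\sigma_4$.

In each case, every solution in $[-1,1]^4$ is a convex combination of solutions in $\{\pm1\}^4$. For the exchange relation, a vertex of the solution polytope has three coordinates $\pm1$, so the fourth is an odd integer. Conversely, the mean spins of a gate violate its equations by at most a constant times its energy.

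Wiring $\sigma_3$ and $\sigma_4$ of an exchange gate to one copy gate computes the average of the means of $\sigma_1$ and $\sigma_2$; compare the arithmetic gadgets of [10]. Averaging $1$ and $-1$ produces $0$.

Round the entries of $A$ and $B$ to multiples of $d^{-3}$ in $(-1,1)$, with error at most $d^{-3}$. This changes each crossbar function by at most $1/d$. Let $\hat F$ be (7) for the rounded matrices.

Represent each variable, terminal or internal, by the mean of a specified spin of a copy gate. For each residual $\varrho$, including $x_1-\kappa$ and $\tilde s$, an acyclic circuit with $O(\log d)$ copies, constants, negations and averages computes $\varrho/4$. Here multiplication uses Horner's rule on the binary digits. Join the output to a circuit for $0$ by a *weak wire*, whose potential is scaled by a small constant $8\gamma$.

All operations are nonexpansive in the maximum norm, and each gate serves at most four circuits. The total error at the weak wires is therefore at most an absolute constant times the energy of the gates and ordinary wires. For small $\gamma$, the total energy is thus at least $\gamma\sum|\varrho|$. Exact computation attains this value.

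Finally, add the unary potential $\gamma\kappa(1-\sigma)$ on the spin $\sigma$ that represents $\tilde x_1$. Halve all potentials so that they lie in $[0,1]$, and absorb this factor in $\gamma$. For given terminal values, the least energy is now

$$\gamma(\hat F+\kappa).\tag{14}$$

By Proposition 2(a), the optimum is $\gamma\kappa$.

Each crossbar is a $d\times d$ array of cells, and only adjacent cells are connected. Using crossings and chains of copies, a cell fits in a square of side $O(\log d)$. Put both crossbars of $A$ in one square, and both crossbars of $B$ in another. All potentials that depend on the matrices lie inside these two squares.

Let $w=d\log d$. For $j=1,\dots,w$, the $j$-th *ring* of a square is the set of edges leaving the square after enlarging it by $j$ nodes on every side. We place the squares so that their largest enlargements are disjoint and the terminals lie outside both. Only $O(d)$ wires lead to terminals. So the construction, including all rings, fits in the interior of a *tile* of side $O(w)$.

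For large $t$ this side is at most $n$. Fill the grid with $Z=\Theta(n^2/w^2)$ tiles, each with its own pair of matrices.

**Step 2: Fixing the delays.** A token follows a Hamiltonian path between corners of the grid, and each node starts at the token's first visit. While the node holding the token has undelivered bits, the token carries the oldest one to its recipient. It treats the recipient in the same way, and comes back when the recipient has no undelivered bits.

This gives a legal run with at most $(2t+1)n^2$ moves. Each move carries one of four symbols: 0, 1, back or onward. It is determined by the input and history of the node holding the token. The *crossing sequence* of a ring lists the edges and symbols of the moves across it.

**Step 3: A protocol with few transcripts.** Which rings are lightly used depends on the input. We handle this by counting transcripts, an approach inspired by the linear array problem [26].

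Regard each of the $2Z$ squares as a party that knows its own matrix and writes on a common board. Each party has a *current ring*, initially the outermost one. Everything outside the current rings is simulated publicly. When the token enters a current ring, that party simulates the run until the token leaves it.

The party then announces its outermost ring that has been crossed at most $m=\lceil d^2/\log^2d\rceil$ times, together with the entire crossing sequence of this ring. That ring becomes current. If no such ring exists, the party is *exposed*: it announces its rounded matrix and is simulated publicly from then on. A party makes $O(wm)$ announcements and writes at most $d^6$ bits.

Current rings move only inward. The last announcements of all parties determine the whole run outside the final rings, and the whole run in exposed squares. They therefore determine all earlier announcements.

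The rings are edge-disjoint, so the number of exposed parties is

$$O\Big(\frac{tn^2}{wm}\Big)=O\Big(\frac{Z}{\log^2d}\Big).$$

The last announcement of an exposed party has $O(d^2\log d)$ bits. That of any other party has $O(m\log d)$ bits. Hence the number of transcripts is

$$2^{O(Zd^2/\log d)}.\tag{15}$$

**Step 4: Choosing a transcript.** We descend the binary tree of this protocol and keep a position of the game in every tile. The next bit splits the current set of the writing party into parts with conditional probabilities $\pi_0,\pi_1$. It splits the remaining transcripts into fractions $\psi_0,\psi_1$.

If some $\pi_i<2^{-\tau d/2}$, we take the other branch. Otherwise we take a branch with $\pi_i\ge\psi_i$. The *loss* $\log(1/\pi_i)$ of the chosen branch is at most $\tau d/2$. Steps of the first kind lose $O(Zd^62^{-\tau d/2})$ in total. Steps of the second kind lose at most the logarithm of (15).

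Whenever the loss of a tile since its last round reaches $\tau d/2$, it is at most $\tau d$. We regard the accumulated restriction as the opponent's move and respond by Proposition 1. After $N-1$ responses we *abandon* the tile and only continue to condition its sets.

An abandoned tile has lost $\Omega(d^2)$, while the total loss is $O(Zd^2/\log d)$. So at least half of the tiles are never abandoned. At the leaf we play one last round in each of them, after which they satisfy (6).

All choices of matrices from the final sets give the same transcript. In particular, the terminal nodes produce the same outputs for all these choices. We can now choose the matrices separately in each tile.

Given two quadruples with first entries $x_1$ and $\tilde x_1$, apply (6) to the one whose first entry is larger in absolute value. In every tile that was not abandoned, this yields $A,B$ with

$$R_{A,B}(x,y,y',x')+R_{A,B}(\tilde x,\tilde y,\tilde y',\tilde x')\ge\kappa(|x_1|+|\tilde x_1|).\tag{16}$$

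**Step 5: The primal error.** Read the terminal values from $\mu$. Apply (16) to $(x,y,y,x[s])$ and $(\tilde x,\tilde y,\tilde y,\tilde x[\tilde s])$. By Proposition 2(b),

$$\hat F\ge\kappa(|x_1|+|\tilde x_1|)+|x_1-\kappa|-\kappa\tilde x_1-4/d\ge\kappa^2-4/d.$$

By (14), this tile exceeds its optimum by at least $\gamma(\kappa^2-4/d)$. Every abandoned tile contributes at least its optimum.

**Step 6: The dual error.** For arbitrary distributions $\mu_v$ and $\mu_b$, replacing the minima in (3) by expectations gives

$$D(\nu)\le\sum_v\langle\theta_v,\mu_v\rangle+\sum_b\langle\theta_b,\mu_b\rangle+\sum_{v\in b}\langle\nu_{vb},\mu_b|_v-\mu_v\rangle,\tag{17}$$

where $\mu_b|_v$ is the marginal of $\mu_b$ at $v$. In abandoned tiles we insert an optimal consistent solution. Elsewhere we use exact circuits and consistent distributions, with one exception: on the wire from a terminal to a crossbar, the crossbar may see its own value of that terminal.

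All distributions used at a terminal are supported on its two states with equal spins. Each mismatch term in (17) is therefore linear in the difference of two values. Its coefficient is determined by the output of the terminal node, and hence by the transcript.

For the first line of (7), let the crossbar of $A$ see $(\xi,\zeta)$ and that of $B$ see $(\zeta',\xi')$. There are vectors $g,h,h',g'$, fixed by the transcript, such that the mismatch terms equal $\gamma$ times

$$\langle g,x-\xi\rangle-\langle h,y-\zeta\rangle+\langle h',y-\zeta'\rangle-\langle g',x[s]-\xi'\rangle.$$

Choose $\zeta=A\xi$ and $\xi'=B\zeta'$, where $\xi$ and $\zeta'$ attain $\rho_A(g,h)$ and $\rho_B(h',g')$. By Proposition 2(b), the two crossbar functions then total at most $2/d$. Choose $y$ and $x_2,\dots,x_d$ to minimize the linear terms, and set $s=0$ and $x_1=\kappa$. The first line contributes at most $\gamma$ times

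$$-R_{A,B}(g,h,h',g')+\kappa g_1+2/d.$$

Treat the second line in the same way, with $\tilde s=0$ and the minimizing choice of $\tilde x_1$. It contributes at most $\gamma$ times

$$-R_{A,B}(\tilde g,\tilde h,\tilde h',\tilde g')-|\tilde g_1-\kappa|+2/d.$$

Choose $A,B$ by (16). The sum of the two expressions is then at most

$$-\kappa|\tilde g_1|-|\tilde g_1-\kappa|+4/d\le-\kappa^2+4/d.$$

Including the constant in (14), this tile contributes at most $\gamma\kappa-\gamma(\kappa^2-4/d)$ to (17), while its optimum is $\gamma\kappa$.

In both Step 5 and Step 6, the total error is at least

$$\frac Z2\,\gamma\,(\kappa^2-4/d)=\Omega\Big(\frac{n^2}{d^2\log^5d}\Big)=\Omega\Big(\frac{n^2}{t^2\log^{15}t}\Big).\qquad∎$$
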